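\documentclass[10pt,journal,letterpaper,twocolumn]{IEEEtran}
\usepackage{amsmath,amssymb,cite}
\allowdisplaybreaks
\newtheorem{theorem}{Theorem}
\newcommand{\amp}{\mathsf{A}}
\newcommand{\Cpc}{\mathsf{C}}
\newcommand{\E}[1]{\mathsf{E}\!\left[#1\right]}
\newcommand{\Q}{\mathcal{Q}}
\newcommand{\dd}{\,\mathrm{d}}

\begin{document}

\title{A Short Proof of the High-SNR Capacity of First- and
Second-Moment Constrained Gaussian Channels}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper gives a short, self-contained proof of Ma and Wigger's
capacity theorem for the scalar Gaussian intensity channel at high
signal-to-noise ratio (SNR). The allowed peak tends to infinity, while
the bounds on the first two moments of the peak-normalized input are
fixed and positive. The converse extends the input cost to a Lipschitz
function on the real line and then takes three lines, with no
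conditioning on the output and no tail estimate. All four cases of the
theorem are proved, including existence and uniqueness of their
parameters. Two corrections to the original statement are shown to be
necessary: one to an equation in the fourth case, and one to the
assignment of the boundaries between cases.
\end{abstract}

\section{Introduction}

An optical transmitter that signals through light intensity can only
produce nonnegative inputs. Safety rules and hardware bound the peak
and the mean of these inputs, and the electrical power budget bounds
their second moment. For additive Gaussian noise, Ma and Wigger
\cite[Theorem~1]{MW} determined the capacity under all three
constraints in the limit of high signal-to-noise ratio (SNR). Up to a
vanishing term, it is the largest admissible input entropy minus the
noise entropy. Four cases arise, according to which moment constraints
are active.

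Results of this type were obtained earlier under peak and first-moment
constraints \cite{LMW,LMWW}, and for complex additive-noise channels
under support and second-moment constraints \cite{KMG}. Vector Gaussian
channels with more general moment constraints are treated in
\cite{Chen}, and lower bounds under several costs in \cite{MS}. The
laborious part is the converse, because the noise carries the output
outside the input alphabet. Both \cite{MW} and \cite{KMG} use the
duality bound \cite{LM} with a test density made of a central part and
a tail, Gaussian in \cite{MW} and of Cauchy type in \cite{KMG}. They
split the resulting expectation according to where the output falls
and estimate the pieces separately.

In this work, we prove the theorem of Ma and Wigger, with two necessary
corrections, without such a splitting. We choose a test density whose
logarithm is Lipschitz on the whole line. The output can then be
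replaced by the input, at the price of the Lipschitz constant times the
size of the noise, and the moment constraints apply directly. The
principle of comparing entropies through a coupling and a regular
log-density is taken from Polyanskiy and Wu \cite{PW}, and the
Lipschitz extension we use is an instance of McShane's \cite{McShane}.
The lower bound is the classical maximum-entropy argument
\cite[Ch.~12]{CT}, and the idea of reading the four cases off a convex
minimization is from \cite{MW}. Our contribution is the shorter
argument that combines these ingredients. It relies only on basic
properties of differential entropy and of convex functions.

\section{Channel Model}

The channel output is
\begin{equation}
Y=X+Z,
\end{equation}
where $Z$ is centered Gaussian of variance $\sigma^2>0$ and independent
of $X$. Given $\amp,\alpha_1,\alpha_2>0$, an input is \emph{admissible}
if $T:=X/\amp$ satisfies
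\begin{equation}\label{eq:constraints}
T\in[0,1],\qquad \E{T}\le\alpha_1,\qquad \E{T^2}\le\alpha_2 .
\end{equation}
The capacity $\Cpc(\alpha_1,\alpha_2,\amp)$, in nats, is the supremum
of $I(X;Y)$ over admissible inputs. Since $I(X;Y)=h(Y)-h(Z)$ and
$h(Y)=h(Y/\amp)+\log\amp$, we have
\begin{align}
\Delta(\amp)&:=\Cpc(\alpha_1,\alpha_2,\amp)
 -\log\frac{\amp}{\sqrt{2\pi e\sigma^2}}\nonumber\\
&\phantom{:}=\sup_T\, h(T+Z/\amp),\label{eq:Delta}
\end{align}
with $T$ subject to \eqref{eq:constraints}. These entropies are finite,
because $Y$ has a bounded density and finite variance. We call a moment
constraint \emph{active} if its removal strictly increases
$\lim_{\amp\to\infty}\Delta(\amp)$.

For $\lambda=(\lambda_1,\lambda_2)$ and $i=0,1,2$, let
\begin{align}
\zeta_i(\lambda)&:=\int_0^1 t^i e^{-\lambda_1t-\lambda_2t^2}\dd t,\\
m_i(\lambda)&:=\zeta_i(\lambda)/\zeta_0(\lambda),\\
\Gamma(\lambda)&:=\log\zeta_0(\lambda)
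 +\lambda_1\alpha_1+\lambda_2\alpha_2 .
\end{align}
Write $\Q$ for the standard Gaussian tail function. When
$\lambda_2>0$, completing the square gives
\begin{equation}\label{eq:zetaQ}
\zeta_0(\lambda)=\sqrt{\tfrac{\pi}{\lambda_2}}\,
e^{\frac{\lambda_1^2}{4\lambda_2}}
\Big[\Q\Big(\tfrac{\lambda_1}{\sqrt{2\lambda_2}}\Big)
-\Q\Big(\tfrac{\lambda_1+2\lambda_2}{\sqrt{2\lambda_2}}\Big)\Big].
\end{equation}

\section{The Asymptotic High-SNR Capacity}

The following is \cite[Theorem~1]{MW}, with a limit in place of the
limit superior and with the corrections explained in
Section~\ref{sec:discussion}.

\begin{theorem}\label{thm:main}
Fix $\alpha_1,\alpha_2>0$. The function $\Gamma$ has a unique minimizer
$\lambda^*$ on $[0,\infty)^2$, and
\begin{equation}\label{eq:limit}
\lim_{\amp\to\infty}\left(\Cpc(\alpha_1,\alpha_2,\amp)
-\log\frac{\amp}{\sqrt{2\pi e\sigma^2}}\right)=\Gamma(\lambda^*).
\end{equation}
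Exactly one of four cases occurs.
\begin{enumerate}
\item Suppose $\alpha_1\ge\frac12$ and $\alpha_2\ge\frac13$. Then
$\lambda^*=(0,0)$, the limit is $0$, and neither moment constraint is
active.

\item Suppose $\alpha_1<\frac12$, and the unique positive root of
\begin{subequations}\label{eq:case2}
\begin{equation}\label{eq:case2a}
\frac1{\lambda_1}-\frac{e^{-\lambda_1}}{1-e^{-\lambda_1}}=\alpha_1
\end{equation}
obeys
\begin{equation}\label{eq:case2b}
\frac2{\lambda_1^2}
-\frac{e^{-\lambda_1}(1+2/\lambda_1)}{1-e^{-\lambda_1}}\le\alpha_2 .
\end{equation}
\end{subequations}
Then this root is $\lambda_1^*$, and $\lambda_2^*=0$. The limit is
$\log\zeta_0(\lambda_1^*,0)+\lambda_1^*\alpha_1$, and the first-moment
constraint alone is active.

\item Suppose $\alpha_2<\frac13$, and the unique positive root of
\begin{subequations}\label{eq:case3}
\begin{equation}\label{eq:case3a}
2\sqrt{\pi\lambda_2}\big(\tfrac1{2\lambda_2}-\alpha_2\big)
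\big[\tfrac12-\Q(\sqrt{2\lambda_2})\big]=e^{-\lambda_2}
\end{equation}
obeys
\begin{equation}\label{eq:case3b}
2\sqrt{\pi\lambda_2}\,\alpha_1
\big[\tfrac12-\Q(\sqrt{2\lambda_2})\big]\ge1-e^{-\lambda_2}.
\end{equation}
\end{subequations}
Then this root is $\lambda_2^*$, and $\lambda_1^*=0$. The limit is
$\log\zeta_0(0,\lambda_2^*)+\lambda_2^*\alpha_2$, and the second-moment
constraint alone is active.

\item For all other $(\alpha_1,\alpha_2)$, the pair $\lambda^*$ is the
unique solution in $(0,\infty)^2$ of
\begin{subequations}\label{eq:case4}
\begin{align}
(\lambda_1+2\lambda_2\alpha_1)\,\zeta_0(\lambda)
 &=1-e^{-\lambda_1-\lambda_2},\label{eq:case4a}\\
(1-\lambda_1\alpha_1-2\lambda_2\alpha_2)\,\zeta_0(\lambda)
 &=e^{-\lambda_1-\lambda_2},\label{eq:case4b}
\end{align}
\end{subequations}
with $\zeta_0$ as in \eqref{eq:zetaQ}. The limit is
$\log\zeta_0(\lambda^*)+\lambda_1^*\alpha_1+\lambda_2^*\alpha_2$, and
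both moment constraints are active.
\end{enumerate}
\end{theorem}

\section{Discussion of Asymptotic Results}\label{sec:discussion}

We read the misprinted thresholds ``$/2$'' and ``$/3$'' in \cite{MW} as
$1/2$ and $1/3$. Beyond this, Theorem~\ref{thm:main} corrects the arXiv
version of \cite{MW} in two places. Neither correction restricts the
range of $(\alpha_1,\alpha_2)$.

First, \eqref{eq:case2b} and \eqref{eq:case3b} are strict in \cite{MW},
so that the pairs giving equality are assigned to Case~4. For these
pairs $\lambda^*$ lies on an axis. As the minimizer is unique, no
$\lambda\in(0,\infty)^2$ gives the right limit.

Second, while \eqref{eq:case4a} is \cite[Eq.~(15a)]{MW},
equation~\eqref{eq:case4b} replaces \cite[Eq.~(15b)]{MW}. After
multiplication by $2\lambda_2^2$, the latter reads
\[
(2\lambda_2^2\alpha_2-\lambda_2+\lambda_1^2)\,\zeta_0(\lambda)
=(\lambda_1-\lambda_2)e^{-\lambda_1-\lambda_2}-\lambda_1 .
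\]
At the solution of \eqref{eq:case4}, its left side exceeds its right
side by $\lambda_1(2\lambda_1+\lambda_2\alpha_1)\zeta_0(\lambda)>0$. It
therefore excludes the only pair that gives the right limit. The system
\eqref{eq:case4} is equivalent to the conditions
$m_i(\lambda)=\alpha_i$, $i=1,2$, which are the ones used in the proof
in \cite[Eqs.~(72)--(73)]{MW}.

The proof below dispenses with the mixture weight, the conditional
expectations, the two lemmas on truncated Gaussian integrals, and the
Hessian of \cite{MW}. It also needs neither the enlarged support nor
the four limit estimates of \cite[Eqs.~(27), (33)]{KMG}. The estimates
on the output in both papers are replaced by the pointwise inequality
\eqref{eq:lip}. As a result, the proof applies to any independent noise
with finite $h(Z)$ and finite $\E{|Z|}$, with $e^{h(Z)}$ in place of
$\sqrt{2\pi e\sigma^2}$ and $\E{|Z|}$ in place of $\sigma$ in
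\eqref{eq:upper}. On the other hand, our upper bound approaches the
limit as $O(\amp^{-1/2})$, whereas the Gaussian computations in
\cite{MW} give $O(\amp^{-1})$. This speed is not part of the theorem.

\section{Proof of Theorem~\ref{thm:main}}

\subsection{Lower Bound}

Suppose that $\lambda\in[0,\infty)^2$ satisfies, for $i=1,2$,
\begin{equation}\label{eq:kkt}
m_i(\lambda)\le\alpha_i,\quad\text{with equality if }\lambda_i>0 .
\end{equation}
Let $T$ have density $e^{-\lambda_1t-\lambda_2t^2}/\zeta_0(\lambda)$ on
$[0,1]$. Its moments are $m_i(\lambda)$, so it satisfies
\eqref{eq:constraints}. Conditioning on $Z$ cannot increase entropy.
Hence, for every $\amp>0$,
\begin{align}
\Delta(\amp)&\ge h(T+Z/\amp)\ge h(T)\nonumber\\
&=\log\zeta_0(\lambda)+\lambda_1m_1(\lambda)+\lambda_2m_2(\lambda)
=\Gamma(\lambda).\label{eq:lower}
\end{align}

\subsection{Upper Bound}

Fix $\lambda\in[0,\infty)^2$ and $\mu>\lambda_1+2\lambda_2$. Continue
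the cost $\lambda_1t+\lambda_2t^2$ beyond $[0,1]$ by two rays:
\begin{equation}
\psi(t):=\begin{cases}
-\mu t, & t<0,\\
\lambda_1t+\lambda_2t^2, & 0\le t\le1,\\
\lambda_1+\lambda_2+\mu(t-1), & t>1 .
\end{cases}
\end{equation}
Each ray contributes at most $1/\mu$ to
$K:=\int_{\mathbb R}e^{-\psi(t)}\dd t$, so
$K\le\zeta_0(\lambda)+2/\mu$. Moreover, $\psi$ is continuous and its
slope is at most $\mu$ in absolute value, so
\begin{equation}\label{eq:lip}
\psi(T+Z/\amp)\le\psi(T)+\mu|Z|/\amp .
\end{equation}
For every $T$ satisfying \eqref{eq:constraints}, we thus obtain
\begin{align}
h(T+Z/\amp)&\le\log K+\E{\psi(T+Z/\amp)}\nonumber\\
&\le\log K+\E{\lambda_1T+\lambda_2T^2}+\mu\sigma/\amp\nonumber\\
&\le\Gamma(\lambda)+\frac{2}{\mu\,\zeta_0(\lambda)}
+\frac{\mu\sigma}{\amp}.\label{eq:upper}
\end{align}
The first line says that the relative entropy of $T+Z/\amp$ with
respect to the density $e^{-\psi}/K$ is nonnegative. The second uses
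\eqref{eq:lip}, $T\in[0,1]$, and $\E{|Z|}\le\sigma$. The third uses the
moment constraints, the bound on $K$, and $\log(1+u)\le u$. For large
$\amp$ we may take $\mu=\sqrt{\amp}$, which gives
\begin{equation}\label{eq:limsup}
\varlimsup_{\amp\to\infty}\Delta(\amp)\le\Gamma(\lambda).
\end{equation}

\subsection{Distinction of the Four Cases}

The bounds \eqref{eq:lower} and \eqref{eq:limsup} match at any solution
of \eqref{eq:kkt}. To find one, we minimize
\begin{equation}
F(\lambda):=e^{\Gamma(\lambda)}
=\int_0^1e^{\lambda_1(\alpha_1-t)+\lambda_2(\alpha_2-t^2)}\dd t
\end{equation}
over $[0,\infty)^2$. This smooth function is strictly convex, because
the exponential is, and because the exponents for two distinct pairs
$\lambda$ agree for at most two values of $t$. With
$\delta:=\frac12\min\{1,\alpha_1,\alpha_2\}$, integrating over
$[0,\delta]$ alone gives
$F(\lambda)\ge\delta e^{\delta(\lambda_1+\lambda_2)}$. So $F$ has
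exactly one minimizer $\lambda^*$. By convexity, a point of the
quadrant is a minimizer if and only if each partial derivative there is
nonnegative, and is zero when its coordinate is positive. Since
\begin{equation}\label{eq:grad}
\frac{\partial F}{\partial\lambda_i}
=F(\lambda)\big(\alpha_i-m_i(\lambda)\big),
\end{equation}
this is condition \eqref{eq:kkt}. Thus $\lambda^*$ is the unique
solution of \eqref{eq:kkt}, and \eqref{eq:limit} is proved.

Next, the $i$-th moment constraint is active if and only if
$\lambda_i^*>0$. Indeed, removing it amounts to setting $\alpha_i=1$.
As $m_i<1$, condition \eqref{eq:kkt} then forces $\lambda_i=0$, where
$\Gamma$ does not depend on $\alpha_i$. The new limit is therefore the
minimum of the original $\Gamma$ on the half-axis $\lambda_i=0$. This
exceeds $\Gamma(\lambda^*)$ exactly when $\lambda_i^*>0$.

It remains to write out \eqref{eq:kkt} according to which coordinates
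of $\lambda$ vanish. Integrating the derivatives of
$e^{-\lambda_1t-\lambda_2t^2}$ and $te^{-\lambda_1t-\lambda_2t^2}$ over
$[0,1]$ gives
\begin{subequations}\label{eq:id}
\begin{align}
(\lambda_1+2\lambda_2m_1)\,\zeta_0&=1-e^{-\lambda_1-\lambda_2},
\label{eq:ida}\\
(1-\lambda_1m_1-2\lambda_2m_2)\,\zeta_0&=e^{-\lambda_1-\lambda_2}.
\label{eq:idb}
\end{align}
\end{subequations}
\begin{enumerate}
\item At $\lambda=(0,0)$ we have $m_1=\frac12$ and $m_2=\frac13$, so
\eqref{eq:kkt} is the hypothesis of Case~1.

\item For $\lambda_1>0=\lambda_2$, direct integration shows that the
left sides of \eqref{eq:case2a} and \eqref{eq:case2b} are $m_1$ and
$m_2$. So \eqref{eq:kkt} is \eqref{eq:case2}.

\item For $\lambda_1=0<\lambda_2$, formula \eqref{eq:zetaQ} gives
$\sqrt{\pi\lambda_2}\,[\frac12-\Q(\sqrt{2\lambda_2})]
=\lambda_2\zeta_0$. Then \eqref{eq:case3a} says $m_2=\alpha_2$ by
\eqref{eq:idb}, and \eqref{eq:case3b} says $m_1\le\alpha_1$ by
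\eqref{eq:ida}. So \eqref{eq:kkt} is \eqref{eq:case3}.

\item For $\lambda_1,\lambda_2>0$, equation \eqref{eq:case4a} says
$m_1=\alpha_1$ by \eqref{eq:ida}. Given this, \eqref{eq:case4b} says
$m_2=\alpha_2$ by \eqref{eq:idb}. So \eqref{eq:kkt} is
\eqref{eq:case4}.
\end{enumerate}
Finally, by \eqref{eq:grad}, the positive roots of \eqref{eq:case2a}
and \eqref{eq:case3a} are the stationary points of $F$ along the two
open half-axes. There $F$ is strictly convex and tends to infinity,
with initial slopes $\alpha_1-\frac12$ and $\alpha_2-\frac13$,
respectively. A positive root thus exists exactly when the
corresponding slope is negative, and it is then unique. The four cases
of the theorem are therefore the four possible zero patterns of
$\lambda^*$, which completes the proof.\hfill$\blacksquare$

\end{document}
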